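\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 3}
\DeclareMathOperator{\nxt}{next}

\title{Cancellation in Cyclic Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In causal models with feedback, one may ask what follows when a joint
distribution equals the product of its own conditionals around a directed
cycle. Everett and Fischer proved that the $n$-variable mutual information of
such a distribution is zero, using the information measure,
inclusion-exclusion and d-separation. We give a short proof that needs none of
these tools. First, we write each marginal as a product over arcs of the
cycle. Second, we observe that in the alternating sum defining the mutual
information, these factors cancel in pairs. The cancellation takes place at
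every outcome of positive probability, before any average is taken. The proof
allows zero probabilities and also applies to densities.
\end{abstract}

\section{Introduction}

\subsection{Motivation for Cyclic Factorizations}

A Bayesian network expresses a joint distribution as a product with one factor
for each variable, conditioned on its parents. The simplest analogue with
feedback is a directed cycle on $n\ge 2$ variables:
\begin{equation}\label{eq:cycle}
p(x_1,\ldots,x_n)=p(x_1|x_2)\,p(x_2|x_3)\cdots p(x_{n-1}|x_n)\,p(x_n|x_1).
\end{equation}
The factors here are the conditionals of $p$ itself. The main theorem of
\citet[Theorem~2]{everett2020} says that \eqref{eq:cycle} forces
$I(X_1;\ldots;X_n)=0$, so this statistic cannot distinguish such a cycle from
independent variables.

The quantity $I$ is the multivariate mutual information, or co-information.
Writing $X_S=(X_i)_{i\in S}$, it is defined by
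\begin{equation}\label{eq:def}
I(X_1;\ldots;X_n)=\sum_{S}(-1)^{|S|+1}H(X_S)
=\mathbb{E}\Big[\sum_{S}(-1)^{|S|}\log p(X_S)\Big].
\end{equation}
Throughout, $S$ ranges over the nonempty subsets of $\{1,\ldots,n\}$. As
usual, we speak of $I$ only when these entropies are finite.

\subsection{Cycles in Information Theory}

\citet{everett2020} work with the signed information measure of
\citet{yeung1991}, in which \eqref{eq:def} is the measure of an $n$-fold
intersection. Their proof has four lemmas. Two give different expressions for
the joint entropy. These are compared by inclusion-exclusion, and the other two
lemmas remove the higher-order terms, by disjointness in one case and by
d-separation in the other. For d-separation they cite \citet{pearl1996}. That
result fails in its full generality \citep{neal2000}, but the independences
needed here do hold, because a product of edge factors is a Markov random field
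on the undirected cycle \citep[Chapter~3]{lauritzen1996}.

We know of no other proof in the literature. One could abbreviate theirs by
quoting \citet{yeung2002}, who showed that the information measure of a Markov
random field vanishes on all atoms indexed by disconnected vertex sets. This
moves the main work into the quoted theorem, and it still needs the information
measure, the Markov property and an identity for the joint entropy. In related
work, \citet{richardson2024} use a different notion of compatibility with a
cyclic graph, and show that for the $3$-cycle it implies $I(X_1;X_2;X_3)\ge 0$.

\subsection{Cycles in Exact Inference}

We evaluate \eqref{eq:def} directly, using two familiar devices. The first is
to compute marginals on a loop by summing along its arcs. This is the
transfer-matrix method \citep{kramers1941}, which \citet{weiss2000} applied to
graphical models with a single loop. The second is to cancel an alternating sum
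over subsets by adding or removing one fixed element, as in the M\"obius
inversion proof of the Hammersley--Clifford theorem
\citep{grimmett1973,lauritzen1996}.

Our contribution is the observation that under \eqref{eq:cycle} these two steps
are the entire proof: the pairing leaves no term over. No conditional
independence statement, entropy identity or cited result is used. The argument
also gives a stronger conclusion, namely that the random variable inside the
expectation in \eqref{eq:def} is itself zero.

\section{Results}

In Theorems~\ref{thm:two} and~\ref{thm:main} the variables take finitely or
countably many values. We discard from the range of each variable any value of
probability zero, so that all conditionals in \eqref{eq:cycle} are defined.
Joint probabilities may still be zero. Indices are read modulo $n$.

We begin with two variables \citep[Theorem~1]{everett2020}. This case is not
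needed later, but it shows the division step that reappears in the general
proof.

\begin{theorem}\label{thm:two}
If $p(x,y)=p(x|y)p(y|x)$ for all $x,y$, then $p(x,y)=p(x)p(y)$ for all $x,y$.
\end{theorem}

\begin{proof}
Where $p(x,y)>0$, dividing the hypothesis by $p(x|y)$ gives $p(y)=p(y|x)$, and
hence $p(x)p(y)=p(x,y)$. These pairs already carry total mass one under
$p(x)p(y)$, so both sides vanish at all other pairs.
\end{proof}

\begin{theorem}\label{thm:main}
If $p$ factorizes as in \eqref{eq:cycle}, then at every $x$ with $p(x)>0$,
\begin{equation}\label{eq:pointwise}
\sum_{S}(-1)^{|S|}\log p(x_S)=0.
\end{equation}
In particular, $I(X_1;\ldots;X_n)=0$.
\end{theorem}

\begin{proof}
Fix $x$ with $p(x)>0$. Give the arc $i,i+1,\ldots,j$ the weight obtained by
multiplying its factors and summing out its interior variables:
\[
w(i,j)=\sum_{y_{i+1},\ldots,y_{j-1}}
p(x_i|y_{i+1})\,p(y_{i+1}|y_{i+2})\cdots p(y_{j-1}|x_j).
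\]
Here $w(i,i+1)=p(x_i|x_{i+1})$, and the arc for $w(i,i)$ goes once around the
cycle. For $i\in S$, let $\nxt_S(i)$ be the first of $i+1,i+2,\ldots,i+n$ that
lies in $S$.

The elements of $S$ cut the cycle into arcs, and each variable outside $S$
occurs in just one arc. Summing \eqref{eq:cycle} over these variables therefore
gives
\begin{equation}\label{eq:marginal}
p(x_S)=\prod_{i\in S}w\big(i,\nxt_S(i)\big).
\end{equation}
All these factors are positive, since $p(x_S)\ge p(x)>0$. For $S=\{i\}$ and
$S=\{i-1,i\}$, the formula reads $p(x_i)=w(i,i)$ and
$p(x_{i-1},x_i)=p(x_{i-1}|x_i)\,w(i,i-1)$. Hence
\begin{equation}\label{eq:equal}
w(i,i)=p(x_i)=w(i,i-1).
\end{equation}

Taking logarithms in \eqref{eq:marginal}, we obtain
\[
\sum_{S}(-1)^{|S|}\log p(x_S)
=\sum_{i=1}^n\ \sum_{S\ni i}(-1)^{|S|}\log w\big(i,\nxt_S(i)\big).
\]
In the inner sum, pair each $S$ that omits $i-1$ with $S\cup\{i-1\}$. The two
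terms have opposite signs and equal weights. Indeed, if $S=\{i\}$, the weights
are equal by \eqref{eq:equal}. Otherwise, going forward from $i$ we meet
another element of $S$ before reaching $i-1$, so adding $i-1$ does not change
$\nxt_S(i)$. Every inner sum is thus zero. This proves \eqref{eq:pointwise},
and averaging over $x$ gives $I(X_1;\ldots;X_n)=0$ by \eqref{eq:def}.
\end{proof}

For $n\ge3$ the variables need not be independent. Let $B_1,\ldots,B_n$ be
independent fair bits and put $X_i=(B_i,B_{i+1})$. Then $p(x_i|x_{i+1})$ is
$1/2$ if the two values agree on their shared bit, and $0$ otherwise. So
\eqref{eq:cycle} holds, although neighbors share one bit of information.

The last result goes beyond the discrete setting of \citet{everett2020}.

\begin{theorem}\label{thm:density}
Let $p$ be a probability density with respect to a product of $\sigma$-finite
measures, and suppose \eqref{eq:cycle} holds almost everywhere. Then
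\eqref{eq:pointwise} holds with probability one. If the differential entropies
in \eqref{eq:def} are finite, then $I(X_1;\ldots;X_n)=0$.
\end{theorem}

\begin{proof}[Proof Sketch]
Replace the sums defining $w$ by integrals. \textsc{Appendix A} gives the full
proof, including the treatment of null sets.
\end{proof}

\section{Future Work}

\citet{everett2020} ask about graphs with several or overlapping cycles. The
conclusion of Theorem~\ref{thm:main} can fail after adding a single chord. Let
$X_2,X_3$ be independent fair bits, and let $X_1$ be their sum modulo $2$. Then
\[
p(x_1,x_2,x_3)=p(x_1|x_2,x_3)\,p(x_2|x_3)\,p(x_3|x_1),
\]
but $I(X_1;X_2;X_3)=3-6+2=-1$ bit. It would be interesting to determine for
which directed graphs the factorization into conditionals forces
\eqref{eq:pointwise}.

\section{Conclusion}

Under a cyclic factorization, each marginal has one factor for each variable it
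contains. The factor belonging to $X_i$ is the same whether or not its child
$X_{i-1}$ is included. Mutual information counts these two possibilities with
opposite signs, and so it vanishes, one outcome at a time.

\appendix
\section{Proof of Theorem~\ref{thm:density}}

Let $\nu_1,\ldots,\nu_n$ be the reference measures. Marginal densities are
obtained by integration. We set $p(x_i|x_{i+1})=p(x_i,x_{i+1})/p(x_{i+1})$ when
the denominator is positive and finite, and $p(x_i|x_{i+1})=0$ otherwise. We
use the convention $0\cdot\infty=0$.

\begin{restated}
Let $p$ be a probability density with respect to a product of $\sigma$-finite
measures, and suppose \eqref{eq:cycle} holds almost everywhere. Then
\eqref{eq:pointwise} holds with probability one. If the differential entropies
in \eqref{eq:def} are finite, then $I(X_1;\ldots;X_n)=0$.
\end{restated}

\begin{proof}
Define $w(i,j)\in[0,\infty]$ as in the proof of Theorem~\ref{thm:main},
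integrating each interior variable $y_k$ against $\nu_k$. For each $S$,
Tonelli's theorem gives \eqref{eq:marginal} for almost every $x_S$ with respect
to $\bigotimes_{i\in S}\nu_i$. Since $X_S$ has density $p(x_S)$ with respect to
this measure, both \eqref{eq:marginal} and $0<p(x_S)<\infty$ hold at $x=X$ with
probability one. There are finitely many sets $S$, so with probability one they
hold for all $S$ at once.

Fix such an $x$. Every product in \eqref{eq:marginal} is positive and finite,
and hence so is each of its factors. The derivation of \eqref{eq:equal} and the
pairing use only this fact, \eqref{eq:marginal}, and
$p(x_{i-1},x_i)=p(x_{i-1}|x_i)p(x_i)$. They therefore give
\eqref{eq:pointwise} at $x$. If the differential entropies are finite, each
$\log p(X_S)$ is integrable, and taking expectations gives
$I(X_1;\ldots;X_n)=0$.
\end{proof}

\end{document}
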